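# A short correctness proof for the iterative computation of pairwise max regrets with a Choquet integral

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benabbou, Perny and Viappiani gave a quadratic-time algorithm that maximizes the difference of two Choquet integrals when the capacity is only known to lie between two bounds. This paper gives a short, self-contained proof of its correctness. We write the output of the algorithm as a one-line max-min recurrence, and show that an optimal 0–1 capacity obeys the same recurrence at every threshold. Integrating over thresholds proves that the output solves their compact linear program, that it extends to a capacity, and that its value is the pairwise max regret. Ties and zero coefficients are allowed.

*Keywords:* multicriteria decision making, Choquet integral, capacity, minimax regret, maximum closure.

## 1. Introduction

Recommendations must often be made before the preferences of the Decision Maker (DM) are fully known. This is especially true with a Choquet integral, whose capacity has one parameter for each coalition of criteria. Regret-based elicitation [1] questions the DM until some alternative has a small worst-case loss. Its basic operation, repeated for many pairs of alternatives after each answer, is the computation of a pairwise max regret (PMR).

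Benabbou, Perny and Viappiani [2], extending their conference paper [3], made this operation efficient by using queries that bound one capacity value at a time. They reduce the problem to a linear program of linear size, called LP₃, and solve it by a combinatorial algorithm. Their main result [2, Proposition 6] states that this algorithm returns an optimal solution of LP₃, and hence computes the PMR.

Their proof, the only one we know, has several layers. The reduction uses an extension lemma and an analysis of optimal solutions [2, Propositions 1–3]. A loop invariant comes next [2, Propositions 4–5]. The main induction then shows that each partial assignment extends to an optimum. Each step introduces a parametric program, partitions its variables into three classes, splits it into two subproblems and solves one of them by successive eliminations.

We replace all of this by an argument on thresholds. The general idea is classical. Capacities are mixtures of 0–1 capacities, as follows from the description of the vertices of order polytopes [4]. Optimizing over 0–1 capacities is a maximum closure problem [5]. The threshold theorem of Hochbaum and Queyranne [6] describes the level sets of an order-constrained optimum as extremal optimal closures (see [7] for submodular objectives). The fact that thresholds commute with min and max underlies the zero-one principle for sorting networks [8]. None of these results is invoked below. Our contribution is the recurrence satisfied by the algorithm, together with two exchanges showing that an optimal closure satisfies it too.

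Section 2 recalls the problem and the algorithm. Section 3 derives the recurrence (Section 3.1), solves the problem at a fixed threshold (Section 3.2) and deduces the main result (Section 3.3).

## 2. Background and notations

Let $N=\{1,\dots,n\}$ be the set of criteria, and fix two alternatives $x,y\in[0,1]^n$. The symbol $\subset$ denotes strict inclusion, and $\mathbf 1[\cdot]$ is the indicator of a statement.

### 2.1. Choquet integrals and pairwise max regrets

Choose a permutation such that $x_{(1)}\le\dots\le x_{(n)}$, and put $x_{(0)}=0$. The *level sets* of $x$ are the sets $X_{(i)}=\{(i),\dots,(n)\}$. The values $y_{(i)}$ and the level sets $Y_{(i)}$ are defined in the same way from a permutation sorting $y$. Let $\mathcal A$ be the family of all level sets of $x$ and $y$.

**Definition 1.** *A capacity is a family of reals $c=(c_S)_{S\subseteq N}$, nondecreasing for inclusion, with $c_\emptyset=0$ and $c_N=1$. The Choquet integral of $x$ is*

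$$C_c(x)=\sum_{i=1}^n\big(x_{(i)}-x_{(i-1)}\big)\,c_{X_{(i)}}.\tag{1}$$

In [2], the answers of the DM are summarized by two capacities $l\le u$. The set $\Theta$ of compatible capacities consists of those satisfying $l\le c\le u$.

**Definition 2.** *The pairwise max regret of $x$ against $y$ is*

$$\mathrm{PMR}(x,y,\Theta)=\max_{c\in\Theta}\{C_c(y)-C_c(x)\}.$$

Collecting the terms of Equation (1), we write $C_c(y)-C_c(x)=\sum_S\omega_Sc_S$, with $\omega_S=0$ for $S\notin\mathcal A$. We call a set $S$ *positive* if $\omega_S>0$, *negative* if $\omega_S<0$, and *signed* in either case. Positive sets are level sets of $y$, and negative sets are level sets of $x$. Hence the positive sets form a chain, and so do the negative sets, which we denote by $A_1\supset\dots\supset A_p$.

### 2.2. The compact formulation

The program of [2] has one variable $w_S$ for each $S\in\mathcal A$:

$$(\mathrm{LP}_3)\qquad\max\ \sum_{S\in\mathcal A}\omega_Sw_S$$

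subject to

$$w_{X_{(i+1)}}\le w_{X_{(i)}}\quad\text{and}\quad w_{Y_{(i+1)}}\le w_{Y_{(i)}}\qquad\text{for }1\le i<n,\tag{2}$$

$$w_{Y_{(i)}}\le w_{X_{(j)}}\qquad\text{if }Y_{(i)}\subset X_{(j)},\ \ Y_{(i)}\not\subseteq X_{(j+1)},\ \ Y_{(i-1)}\not\subseteq X_{(j)},\tag{3}$$

$$l_S\le w_S\le u_S\qquad\text{for }S\in\mathcal A.\tag{4}$$

Its *constraint graph* has an arc from $T$ to $S$ for each constraint $w_S\le w_T$ in (2) and (3).

The nodes reachable from $X_{(j)}$ are exactly its subsets in $\mathcal A$. Indeed, arcs lead to subsets, and (2) takes care of the level sets of $x$. If $Y_{(i)}\subseteq X_{(j)}$, choose $i'\le i$ and $j'\ge j$ with $Y_{(i')}\subseteq X_{(j')}$ and $i'-j'$ minimal. These two sets are either equal or joined by an arc of (3), and arcs of (2) complete the path. In particular, every feasible solution satisfies

$$w_S\le w_A\qquad\text{whenever }A\text{ is negative and }S\subseteq A\text{ is signed.}\tag{5}$$

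### 2.3. The iterative algorithm

Let $D^i=(D^i_1\supset D^i_2\supset\cdots)$ list the positive descendants of $A_i$ in the constraint graph. By the above, these are the positive subsets of $A_i$. Algorithm 1 is the algorithm of [2], with its lines renumbered. In line 6, indices $k$ with $D^k$ empty contribute nothing.

**Algorithm 1** (Benabbou, Perny and Viappiani).

```
 1  for each positive set B do v[B] ← u[B]
 2  for i = 1, …, p do
 3      v[A_i] ← l[A_i];  j ← 1;  ω⁺ ← 0;  ω⁻ ← 0
 4      while j ≤ |D^i| and v[D^i_j] > l[A_i] do
 5          ω⁺ ← ω⁺ + ω[D^i_j]
 6          ω⁻ ← ω⁻ + (sum of ω[A_k] over k ≥ i with D^k_1 = D^i_j)
 7          if ω⁺ + ω⁻ > 0 then { v[A_i] ← v[D^i_j]; break }
 8          j ← j + 1
 9      for each B in D^i do v[B] ← min{ v[B], v[A_i] }
10  return v
```

For a fixed $i$, the sums in line 6 run over consecutive blocks of indices. Each step of the outer loop therefore takes time $O(n)$, for a total of $O(n^2)$.

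From now on, $v$ denotes the output. It assigns a value in $[0,1]$ to each signed set.

## 3. Correctness of the iterative algorithm

The *weight* of a family $\mathcal F\subseteq2^N$ is $\omega(\mathcal F)=\sum_{S\in\mathcal F}\omega_S$. For $B\subseteq S$, we write $[B,S]=\{C:B\subseteq C\subseteq S\}$.

### 3.1. A recurrence for the output

**Definition 3.** *For a signed set $S$, let $b(S)$ be the largest positive set $B\subseteq S$ such that $\omega([B,S])>0$. If there is none, let $b(S)=\emptyset$.*

Note that $b(S)=S$ when $S$ is positive. The following proposition condenses the algorithm into one formula. Its positive case corresponds to [2, Proposition 5].

**Proposition 1.** *For every signed set $S$,*

$$v_S=\max\big\{l_S,\ \min\{u_{b(S)},\,m_S\}\big\},\tag{6}$$

*where $m_S$ is the minimum of $v_A$ over the negative sets $A\supset S$, and $m_S=1$ if there is none.*

*Proof.* We distinguish two cases.

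- *Case $S=A_i$.* The value $v_S$ is written only during step $i$. When this step begins, each $B\in D^i$ has value $\min\{u_B,m_S\}$, by lines 1 and 9. These values are nonincreasing along $D^i$.

  A negative set $A_k\subseteq S$ contains $D^i_j$ exactly when its largest positive subset $D^k_1$ exists and is one of $D^i_1,\dots,D^i_j$. So line 7 tests whether $\omega([D^i_j,S])>0$, and the first set that can pass this test is $b(S)$. If $b(S)\ne\emptyset$ and its value exceeds $l_S$, the loop reaches it and copies that value. Otherwise $v_S=l_S$. Since $u_\emptyset=0$, this is (6).

- *Case $S$ positive.* Lines 1 and 9 give $v_S=\min\{u_S,m_S\}$. This is at least $l_S$, because $v_A\ge l_A\ge l_S$ for every negative $A\supset S$. □

### 3.2. The problem at a fixed threshold

**Definition 4.** *Let $t\in[0,1)$. A family $\mathcal U\subseteq2^N$ is $t$-admissible if it is closed under taking supersets and*

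$$\{S:l_S>t\}\ \subseteq\ \mathcal U\ \subseteq\ \{S:u_S>t\}.$$

The two bounding families are themselves $t$-admissible. Among the $t$-admissible families of maximum weight, let $\mathcal U_t$ be one with the fewest members. We make the same choice whenever the bounding families are the same, so that $t\mapsto\mathcal U_t$ is piecewise constant.

**Proposition 2.** *For every $t\in[0,1)$ and every signed set $S$, we have $v_S>t$ if and only if $S\in\mathcal U_t$.*

*Proof.* Write $\mathcal U=\mathcal U_t$. By Equation (6) and downward induction on $|S|$, it suffices to show that

$$S\in\mathcal U\iff l_S>t\ \text{ or }\ \big(u_{b(S)}>t\text{ and every negative }A\supset S\text{ is in }\mathcal U\big).\tag{7}$$

Both sides hold when $l_S>t$, so we assume $l_S\le t$.

- *Removing subsets ($\Rightarrow$).* Let $S\in\mathcal U$. All supersets of $S$ are in $\mathcal U$, so we only need $u_{b(S)}>t$. Put $\mathcal R=\{C\in\mathcal U:C\subseteq S\}$. Since $l_S\le t$, the family $\mathcal U\setminus\mathcal R$ is $t$-admissible. It has fewer members than $\mathcal U$, so $\omega(\mathcal R)>0$.

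  Let $B$ be the smallest positive member of $\mathcal R$. The interval $[B,S]$ lies in $\mathcal R$ and contains all its positive members. Hence $\omega([B,S])\ge\omega(\mathcal R)>0$. Therefore $b(S)\supseteq B$, and $u_{b(S)}\ge u_B>t$ because $B\in\mathcal U$.

- *Adding supersets ($\Leftarrow$).* Suppose that the condition in parentheses holds but $S\notin\mathcal U$. Put $B=b(S)$, which is nonempty because $u_B>t$, and put $\mathcal R=\{C\notin\mathcal U:C\supseteq B\}$. Since $u_B>t$, the family $\mathcal U\cup\mathcal R$ is $t$-admissible. Since $S\notin\mathcal U$, the interval $[B,S]$ lies in $\mathcal R$.

  Each negative $A\in\mathcal R$ is comparable with $S$: either $S$ is negative too, or $S=B\subseteq A$. The assumption excludes $A\supset S$, so $A\in[B,S]$. Hence $\omega(\mathcal R)\ge\omega([B,S])>0$, which contradicts the maximality of $\omega(\mathcal U)$. □

### 3.3. Optimality of the output

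We can now prove the main result. In this subsection, sums run over the signed sets.

**Proposition 3.** *The output $v$ of Algorithm 1 extends to a capacity $\hat v\in\Theta$. The restriction of $\hat v$ to $\mathcal A$ is an optimal solution of $\mathrm{LP}_3$, and*

$$\mathrm{PMR}(x,y,\Theta)=\sum_S\omega_Sv_S.$$

*In particular, if all level sets are signed, then $v$ itself is an optimal solution of $\mathrm{LP}_3$.*

*Proof.* *Feasibility.* For every $S\subseteq N$, put

$$\hat v_S=\int_0^1\mathbf 1[S\in\mathcal U_t]\,dt.$$

By Definition 4, $\hat v$ is monotone and $l\le\hat v\le u$, so $\hat v\in\Theta$. By Proposition 2, $\hat v$ extends $v$. Every capacity in $\Theta$ satisfies (2)–(4). It therefore remains to show that $\sum_S\omega_Sw_S\le\sum_S\omega_Sv_S$ for every feasible solution $w$ of LP₃.

*Optimality.* Fix $t\in[0,1)$. Let $\mathcal V$ consist of the sets $C$ with $l_C>t$, together with the sets containing some signed $S$ with $w_S>t$. This family is $t$-admissible, since $w_S\le u_S$. Every positive $S$ with $w_S>t$ belongs to $\mathcal V$. Every negative $A\in\mathcal V$ satisfies $w_A>t$, by (4) or (5). Hence

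$$\sum_S\omega_S\,\mathbf 1[w_S>t]\ \le\ \omega(\mathcal V)\ \le\ \omega(\mathcal U_t)\ =\ \sum_S\omega_S\,\mathbf 1[v_S>t],$$

where the equality is Proposition 2. Integrating over $t\in[0,1)$ gives the required inequality. □

The last sentence of Proposition 3 is [2, Proposition 6]. That paper assumes that all level sets are signed, and otherwise deletes the variables with a zero coefficient. The proof above also covers this reduced program, since it uses only (4) and (5) on signed sets.

We illustrate the proof on the running example of [2].

**Example 1.** *Let $x=(1,0.8,0.4,0.5,0.1)$ and $y=(0.8,1,0.6,0.2,0.4)$. Sets are written without braces. Equation (6) fills in the last row from left to right.*

| $S$ | $N$ | 1235 | 1234 | 123 | 124 | 12 | 2 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\omega_S$ | 0.1 | 0.2 | −0.3 | 0.2 | −0.1 | −0.1 | 0.2 | −0.2 |
| $l_S$ | 1 | 0.5 | 0.6 | 0.4 | 0.3 | 0.2 | 0.1 | 0 |
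| $u_S$ | 1 | 0.9 | 1 | 0.8 | 0.9 | 0.7 | 0.4 | 0.5 |
| $b(S)$ | $N$ | 1235 | ∅ | 123 | ∅ | 2 | 2 | ∅ |
| $v_S$ | 1 | 0.9 | 0.6 | 0.6 | 0.3 | 0.3 | 0.3 | 0 |

*For $t$ in $[0,0.3)$, $[0.3,0.6)$, $[0.6,0.9)$ and $[0.9,1)$, the signed members of $\mathcal U_t$ are respectively the first seven, four, two and one sets of the table. Their weights are $0.2$, $0.2$, $0.3$ and $0.1$, so $\mathrm{PMR}(x,y,\Theta)=0.22$.*

*For $t\in[0.3,0.4)$, adding all supersets of $\{2\}$ would give another admissible family of weight $0.2$. Our preference for the smaller family corresponds to the strict inequality in line 7.*

## 4. Discussion and conclusions

We have proved that the algorithm of Benabbou, Perny and Viappiani is correct, with no change to the algorithm and no additional hypothesis. The proof also explains why it works: a single run solves the maximum closure problems of all thresholds at once. The preliminary reductions of [2] need no separate treatment. The extension to a capacity is the average of the indicators of the families $\mathcal U_t$. The monotonicity constraints omitted from LP₃ are harmless because passing to $\mathcal V$ adds no negative set.

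The recurrence also has a practical consequence for incremental elicitation. The sets $b(S)$ depend on $x$ and $y$ but not on the bounds, and each $m_S$ is the minimum of a fixed prefix of $v_{A_1},\dots,v_{A_p}$. Once these sets and prefix lengths are stored for a pair of alternatives, Equation (6) recomputes its PMR from updated bounds in time $O(n)$.

Finally, Section 3 uses the Choquet integral only through the fact that the positive sets and the negative sets form two chains. It does rely on the answers of the DM being bounds on single capacity values. Comparisons of arbitrary alternatives give constraints that need not decompose by thresholds, and they lie outside the scope of both the algorithm and this proof.
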